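# Recovering persistence diagrams from nearest neighbor graphs under high-dimensional noise: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional noise destroys the persistence diagram of a point cloud, and it has been proposed to recover the diagram from the $k$-nearest neighbor graph of the noisy data. We determine when this is possible. Let $n$ points from a fixed low-dimensional distribution be observed with Gaussian noise of variance $\nu$ in each of $d$ coordinates, where $2\le k\le\sqrt n$, $d\ge nk^2\log^5n$ and $\nu^2d\ge\log^2n$. We prove that the Rips and Čech diagrams can be estimated consistently from the directed $k$-nearest neighbor graph if and only if
$$\nu^2d=o\big(n^{1/4}k^{3/4}\log^{7/8}n\big).$$
The threshold lies polynomially far beyond the level at which the graph loses all information about a typical point. The topology survives in the hubs, the few vertices of very large in-degree. A polynomial-time algorithm extracts it from them, even when $k=2$. Normalizing the data to unit length removes the hubs and, with them, the polynomial gain.

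## 1 Introduction

### 1.1 Background

Persistent homology describes a finite set $P\subset\mathbb R^d$ by a growing family of simplicial complexes. At radius $t$, the Čech complex consists of the subsets of $P$ that fit in a closed ball of radius $t$. The Rips complex consists of the subsets of diameter at most $2t$. The persistence diagram ${\rm D}_N(P)$ records the radii at which classes in the $N$-th reduced homology, with field coefficients, appear and disappear. Diagrams are compared in the bottleneck distance $d_B$, the least sup-norm cost of a matching in which points may also be sent to the diagonal.

Diagrams are stable under small displacements of the points [5, 6]. Noise that is small in every coordinate, however, need not be a small displacement. Hiraoka, Imoto, Kanazawa and Liu [10] proved that, for a fixed sample size and $d\to\infty$, the diagram of a noisy cloud is inconsistent with the original diagram. They called this the curse of dimensionality on persistence diagrams. They also showed that normalized principal component analysis keeps the error bounded, which falls short of consistency.

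### 1.2 Motivation

Two problems posed in [10, Section 5] are the starting point of this paper. One is to let the sample size $n$ grow, with $d/n\to\infty$. The other is to find a method that provably eliminates the curse. The candidate named there is to use the nearest neighbors of each point.

This candidate matters beyond persistent homology. Isomap, UMAP and many methods of single-cell analysis begin by reducing the data to a nearest neighbor graph. We therefore ask how much noise the graph itself can withstand, whatever is computed from it afterwards.

### 1.3 Related work

Damrich, Berens and Kobak [7] found experimentally that effective resistance and diffusion distances on the nearest neighbor graph detect holes which Euclidean distances miss. The consistency theorem of [20] rests on uniform concentration of all pairwise inner products. In our regime, the noise in each inner product is much larger than the signal. Huang, Jiradilok and Mossel [12] reconstruct distances from random geometric graphs, whose edges are conditionally independent. For the full data matrix, the theory of spiked covariances places the transition for principal components at $\nu^2d\asymp n$ [17]. We know of no earlier threshold for recovering persistence diagrams from the nearest neighbor graph.

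It is well known that some points of a high-dimensional sample are neighbors of very many others [16, 18], and Gaussian limits for the distances go back at least to [16]. These *hubs* are often treated as a defect to be removed [21], although they have also been used empirically as cluster prototypes [22].

Several of our tools come from community detection:

- the second moment method [15];
- the effects of unbalanced bipartitions and unequal degrees [8, 9];
- sums over self-avoiding walks [14], evaluated by color coding [1, 11].

Lemma 2.2 adapts the vertex-by-vertex entropy argument of [3, 13] to real-valued entries with unequal thresholds. For unweighted geometric graphs with a common threshold, see [2, 13] and the sharper results of [4].

### 1.4 Settings

Fix $s$ and a probability measure $\mu$ supported in the ball of radius $1/2$ about the origin of $\mathbb R^s$. We identify $\mathbb R^s$ with the first $s$ coordinates of $\mathbb R^d$. The original point cloud $P=\{x_1,\dots,x_n\}$ is an i.i.d. sample from $\mu$. The observed points are $x_i'=x_i+e_i$, where the $e_i\sim\mathcal N_d(0,\nu I_d)$ are independent of each other and of $P$.

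Let ${\rm NN}(i)$ be the set of the $k$ indices $j\ne i$ with the smallest $\|x_i'-x_j'\|$. We consider three graphs on $[n]=\{1,\dots,n\}$.

- $\Gamma$ is the unweighted directed graph with edges $i\to j$ for $j\in{\rm NN}(i)$.
- $\Gamma^{\rm w}$ is $\Gamma$ together with the lengths of its edges.
- $\Gamma^{\cos}$ is the corresponding weighted graph of the normalized points $x_i'/\|x_i'\|$.

We let $n\to\infty$, with $d,k,\nu$ depending on $n$, and put
$$\Lambda=\nu^2d,\qquad \theta=\Lambda^{-1/2},\qquad \Theta=n^{1/4}k^{3/4}(\log n)^{7/8}.$$
Throughout, we assume
$$2\le k\le\sqrt n,\qquad d\ge nk^2(\log n)^5,\qquad \Lambda\ge(\log n)^2. \tag{1.1}$$
The noise vectors then have length about $(\Lambda d)^{1/4}\to\infty$, and each squared distance fluctuates on the scale $\sqrt\Lambda\to\infty$. Some lower bound on the noise is needed, since without noise $\Gamma$ does not even determine the scale of $P$.

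An estimator $\widehat{\rm D}_N$ may be randomized and may use $n,d,k,\nu$. It is *consistent* if $d_B(\widehat{\rm D}_N,{\rm D}_N(P))\to0$ in probability for every $s$ and $\mu$. This is the highest level, bottleneck consistency, in the classification of [10].

### 1.5 Our contributions

The first result applies to every method based on the nearest neighbor graph.

**Main Result A** (Theorem 3.2). *If $\Lambda/\Theta$ does not tend to zero, then no estimator based on $\Gamma^{\rm w}$ is consistent. This holds for $N=0$ and for $N=1$, and for both filtrations.*

In particular, the graph cannot eliminate the curse when $\nu$ is fixed and (1.1) holds. Two further obstructions appear at far smaller noise levels.

**Main Result B** (Theorems 3.3, 3.4). *If $\Lambda/(k\log^2n)\to\infty$, then $\Gamma^{\rm w}$ is asymptotically independent of $(x_1,x_2)$. If $\Lambda\ge kn^{\eta}$ for a fixed $\eta>0$, then no estimator based on $\Gamma^{\cos}$ is consistent for $N=0$ or $N=1$.*

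Beyond the level $k\log^2n$, the effective resistance or diffusion distance between two typical points therefore says nothing about their true distance. One might expect the topology to be lost as well. Our principal result is that it survives all the way to the bound in Main Result A.

**Main Result C** (Theorem 4.7). *If $\Lambda/\Theta\to0$, then there is an estimator based only on $\Gamma$ and $\Lambda$ that is consistent for every $N$ and both filtrations. In polynomial time, it selects $\lceil\log n\rceil$ vertices whose original positions become dense in the support of $\mu$, and it estimates all distances between them with uniform error $o_{\mathbb P}(1)$.*

Here is a heuristic for the exponents, ignoring logarithms. About $\Theta$ hubs have in-degree near $n^{5/8}k^{3/8}$. Two of them occur together in about $\Theta$ neighbor lists. Their original positions change this count by a relative amount $1/\Lambda$, while its relative fluctuation is $\Theta^{-1/2}$. In the resulting $\Theta\times\Theta$ matrix, the signal has low rank and norm $\Theta/\Lambda$, and the noise has norm of order one.

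### 1.6 Organization

Section 2 replaces the graph by a Gaussian model. Section 3 proves Main Results A and B, and Section 4 proves Main Result C. Section 5 lists the remaining problems. Two computations are placed in Appendices A and B.

## 2 Preliminaries

We write w.h.p. for "with probability $1-o(1)$", and $n$ is always large. The constants $c,C>0$ do not depend on $n$ and may change from line to line. Total variation distance and relative entropy are denoted by TV and KL.

### 2.1 Stability for estimated distances

Let $\Delta$ be a symmetric non-negative array with zero diagonal, indexed by $\mathcal L\subset[n]$. We define its Rips and Čech filtrations by letting a simplex $\sigma\subset\mathcal L$ enter at
$$\tfrac12\max_{j,l\in\sigma}\Delta_{jl}^{1/2}\qquad\text{and}\qquad \max_\pi\Big(\tfrac12\sum_{j,l\in\sigma}\pi_j\pi_l\Delta_{jl}\Big)^{1/2},$$
respectively. Here $\pi$ ranges over probability vectors on $\sigma$. For squared Euclidean distances these are the usual filtrations: the second expression is the dual formula for the radius of the smallest enclosing ball.

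**Lemma 2.1.** *If $|\Delta_{jl}-\|x_j-x_l\|^2|\le\epsilon$ on $\mathcal L$, then*
$$d_B({\rm D}_N(\Delta),{\rm D}_N(P))\le\sqrt\epsilon+2d_H(\{x_j\}_{j\in\mathcal L},P),$$
*where $d_H$ is the Hausdorff distance.*

*Proof.* Every entry time differs from the Euclidean one by at most $\sqrt\epsilon$. The bottleneck distance is bounded by the uniform distance between filtering functions [6], and by twice the Hausdorff distance between point clouds [5]. ∎

### 2.2 Geometric representation of the nearest neighbor graph

Let $\Psi(t)=\mathbb P(\mathcal N(0,1)>t)$. We use the standard bounds $\Psi(t)\asymp e^{-t^2/2}/t$ for $t\ge1$, and
$$e^{u(t-u)}\le\Psi(t-u)/\Psi(t)\le e^{u(t+1)}\qquad(0\le u\le t). \tag{2.1}$$

Put $d'=d-s$. Let $z_i\in\mathbb R^s$ be $(d/d')^{1/4}$ times the first $s$ coordinates of $x_i'$. Let $b_i\sim\mathcal N(0,\frac12)$ and $G_{ij}=G_{ji}\sim\mathcal N(0,1)$ be independent of each other and of the data. In the *Gaussian model*, ${\rm NN}(i)$ consists of the $k$ indices $j\neq i$ with the largest scores
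$$S_{ij}=b_j+G_{ij}-\tfrac\theta2\|z_i-z_j\|^2,$$
and the edge $i\to j$ has weight $b_i+S_{ij}$. We refer to $(S_{ij})_j$ as row $i$. The hubs are the vertices with large $b_j$. In the Gaussian model for $\Gamma^{\cos}$, the scores and weights are
$$G_{ij}+\theta\langle\tilde z_i,\tilde z_j\rangle,\qquad \tilde z_i=z_i\sqrt{\nu d'}/\|x_i'\|.$$

To treat both models at once, set $\beta=1$ in the first and $\beta=0$ in the second. Put $B=3\sqrt{\log n}$, and define $T,T_0$ by
$$\mathbb P(\beta b_j+G_{ij}>T)=\frac kn,\qquad \mathbb P(\beta b_j+G_{ij}>T_0)=\frac{20k\log n}n.$$
Then $T\asymp B$ and $T-T_0=O(T^{-1}\log\log n)$. For $\beta=1$ we have $k/n\asymp e^{-T^2/3}/T$, and
$$(\tfrac32-o(1))\log n\le T^2\le3\log n,\qquad \Theta\asymp nTe^{-T^2/4}. \tag{2.2}$$
Gaussian and binomial tail bounds show that, w.h.p., for all $i\ne j$,
$$\begin{gathered}|b_i|\le1.1\sqrt{\log n},\qquad |G_{ij}|\le B,\qquad \theta\|z_i\|^2\le C\Big(\theta+\frac{\log n}{\sqrt d}\Big)=O(T^{-2}),\\ \#\{l\ne i:\beta b_l+G_{il}>T_0\}\ge k+1.\end{gathered} \tag{2.3}$$

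We call $\max(Y,\tau)$ the value of $Y$ *censored at* $\tau$. The next lemma is proved in Appendix A.

**Lemma 2.2.** *Let $u_1,\dots,u_n$ be independent uniform unit vectors in $\mathbb R^{d'}$, and let $U_{ij}=\sqrt{d'}\langle u_i,u_j\rangle$. For $j<i$, let $c_{ij}=1+O(B/\sqrt{d'})$ and $\tau_{ij}\ge1$ be deterministic, with $\sum_{j<i}\Psi(\tau_{ij})\le Ck\log n$ for every $i$. Then the arrays $(c_{ij}U_{ij})$ and $(G_{ij})$, censored at $(\tau_{ij})$, are at TV distance $o(1)$, uniformly in these parameters.*

**Theorem 2.3.** *Record an edge length in $\Gamma^{\rm w}$ as $(2\nu d'-\|x_i'-x_j'\|^2)/(2\nu\sqrt{d'})$, and one in $\Gamma^{\cos}$ as $\sqrt{d'}$ times the cosine. Each graph can be coupled with its Gaussian model, keeping the same $x_i$ and $z_i$, so that the two agree w.h.p.*

*Proof.* Write the last $d'$ coordinates of $e_i$ as $\sqrt\nu\,g_i$. Put $u_i=g_i/\|g_i\|$ and $b_i=(d'-\|g_i\|^2)/(2\sqrt{d'})$. The recorded length in $\Gamma^{\rm w}$ is exactly
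$$b_i+b_j+c_{ij}U_{ij}-\tfrac\theta2\|z_i-z_j\|^2,\qquad c_{ij}=\|g_i\|\|g_j\|/d'.$$
The recorded length in $\Gamma^{\cos}$ is $c_{ij}U_{ij}+\theta\langle\tilde z_i,\tilde z_j\rangle$, with $c_{ij}=\nu\|g_i\|\|g_j\|/(\|x_i'\|\|x_j'\|)$. In both cases $c_{ij}=1+O(B/\sqrt{d'})$ w.h.p.

The entropy formula for the gamma distribution gives ${\rm KL}(b_i\,\|\,\mathcal N(0,\frac12))=O(1/d')$. Since $n/d'\to0$, the vector $b$ can be coupled to equal a Gaussian vector w.h.p.

Condition on $x,z,b$, which are independent of the $u_i$. Relabel so that $b_1\ge\dots\ge b_n$, and put $\tau_{ij}=T_0-1/T-\beta b_j$ for $j<i$. The hypotheses of Lemma 2.2 hold w.h.p., by (2.1)–(2.3) and Chernoff's inequality. We may therefore couple the censored arrays to agree w.h.p.

An entry hidden by censoring has score at most $T_0-1/T+O(T^{-2})$, in either direction and in either model. By (2.3), every row has $k$ visible entries with score at least $T_0-O(T^{-2})$. Thus the $k$ largest entries of every row are visible, and the graphs agree. ∎

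From now on we work in the Gaussian models.

## 3 Existence of the curse of dimensionality on nearest neighbor graphs

### 3.1 Circles and polygons

Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathbb G$ be the unit circle or the group of $m$-th roots of unity, with $m\ge5$ fixed. Put $q=\mathbb E\,\Psi(T-\beta b_1)^2$.

**Proposition 3.1.** *Fix $\zeta_i\in\mathbb C$ and $a_{ij}\in\mathbb R$ with $\theta|\zeta_i|^2\le\alpha$ and $|a_{ij}|\le\alpha$, where $\alpha B\to0$. Let $\omega_1,\dots,\omega_n$ be independent and uniform on $\mathbb G$, and let*
$$Y_{ij}=G_{ij}+\theta\operatorname{Re}\big(\zeta_i\omega_i\overline{\zeta_j\omega_j}\big).$$
*Observe $b$ and, for every $i$, the $k$ largest values of $\beta b_j+a_{ij}+Y_{ij}$ with their indices. The laws of this observation for the two groups are at TV distance at most*
$$C\alpha^2B^2n\sqrt q+C_m(\alpha B)^m\sqrt{nk}+o(1).$$

*Proof.* **Step 1: thresholds independent of the signal.** Given $\omega$, condition every $Y_{ij}$ to lie in $[-B,B]$. This costs $o(1)$ in TV. Let $P_0$ be the standard normal law so conditioned. The version with mean parameter $u$ has $P_0$-density
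$$f_u(y)=e^{uy}\Big/\int e^{uy'}dP_0(y'),$$
which is $1+O(\alpha B)$ for $|u|\le\alpha$.

We may therefore generate $Y_{ij}$ by a fair coin toss. Either the pair $\{i,j\}$ is *idle* and $Y_{ij}\sim P_0$, or it is *active* and $Y_{ij}$ has density $2f_u-1$. Let $\mathcal F$ consist of $b$, the coins and the idle values. It is independent of $\omega$, and we reveal it.

Let $V_i$ be the $k$-th largest value of $\beta b_j+Y_{ij}$ over idle pairs, or $-\infty$ if there are fewer than $k$. Every entry observed in row $i$ satisfies $\beta b_j+Y_{ij}\ge V_i-2\alpha$. The observation is thus a function of $\mathcal F$ and of the active values censored at
$$\tau_{ij}=\min(V_i-\beta b_j,\;V_j-\beta b_i)-3\alpha.$$
Put $p_{ij}=P_0((\tau_{ij},\infty))$ for active pairs, and $p_{ij}=0$ otherwise.

Given that $\{i,j\}$ is active, $V_i$ is independent of $b_j$. For $0\le t\le T$, the number of idle entries of row $i$ above $T-t/T$ is then binomial, with mean at least $cke^{t/2}$ by (2.1). Hence $V_i\le T-t/T$ has conditional probability at most $C\exp(-ce^{t/2})$, and the same bound holds unconditionally.

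The event $\mathcal E$ that all $V_i\ge T-1$ and all $|b_i|\le1.1\sqrt{\log n}$ therefore holds w.h.p. On $\mathcal E$, every $p_{ij}\le\frac12$. If also $V_i\ge T-t/T$, then
$$P_0\big((V_i-\beta b_j-3\alpha,\infty)\big)\le Ce^{Ct}\,\Psi(T-\beta b_j).$$
Integrating over $t$ and $b_j$ gives
$$\mathbb E\Big[1_{\mathcal E}\sum_{j<i}p_{ij}\Big]\le Cnk,\qquad \mathbb E\Big[1_{\mathcal E}\sum_{j<i}p_{ij}^2\Big]\le Cn^2q. \tag{3.1}$$
Fix a value of $\mathcal F$ in $\mathcal E$.

**Step 2: comparison with independent entries.** For an active pair, let $\lambda_u$ be the density of the censored value with respect to the censored $P_0$. Above $\tau_{ij}$ it equals $2f_u-1$, and its $a$-th derivative in $u$ is $O(B^a)$ for each fixed $a\ge1$. At the atom this derivative is $O(B^ap_{ij})$, because the total mass is one. In particular, $\lambda_u\ge\frac12$.

Let $\bar\lambda$ be the average of $\lambda_u$ over $u=\theta\operatorname{Re}(\zeta_i\bar\zeta_j\omega)$, with $\omega$ uniform on $\mathbb G$. Let $Q_{\mathbb G}$ be the product of these marginal laws, and $P_{\mathbb G}$ the true joint law. With an independent copy $\omega'$ of $(\omega_i)$,
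$$1+\chi^2(P_{\mathbb G}\|Q_{\mathbb G})=\mathbb E\prod_{j<i}(1+F_{ij})\le\mathbb E\exp\sum_{j<i}F_{ij},\qquad F_{ij}=\int\frac{(\lambda_u-\bar\lambda)(\lambda_{u'}-\bar\lambda)}{\bar\lambda}.$$
Here $u,u'$ are the mean parameters of the pair under $\omega,\omega'$, and $F_{ij}=0$ for idle pairs. The derivative bounds give $|F_{ij}|\le C\alpha^2B^2p_{ij}$. By invariance of the uniform measure on $\mathbb G$, the variable $F_{ij}$ has mean zero given $(\omega_i,\omega_i')$, and also given $(\omega_j,\omega_j')$.

Martingale differences $\xi_i$ satisfy $\|\sum\xi_i\|_a^2\le(a-1)\sum\|\xi_i\|_a^2$ for $a\ge2$ [19]. Apply this first in $i$ and then in $j$. We obtain $\|\sum F_{ij}\|_a\le a\sigma$, where $\sigma^2=\sum\sup F_{ij}^2$. Expanding the exponential gives $\chi^2\le\sum_{a\ge2}(e\sigma)^a$. Since TV is at most one, it follows for every value of $\sigma$ that
$${\rm TV}(P_{\mathbb G},Q_{\mathbb G})\le C\sigma\le C\alpha^2B^2\Big(\sum p_{ij}^2\Big)^{1/2}.$$

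**Step 3: comparison of the groups.** The moments of $u$ of order less than $m$ are the same for both groups. By Taylor's theorem, the two versions of $\bar\lambda$ differ by $O((\alpha B)^m)$ above $\tau_{ij}$, and by $O((\alpha B)^mp_{ij})$ at the atom. The relative entropy between the two product laws is thus at most $C_m(\alpha B)^{2m}\sum p_{ij}$. Apply Pinsker's inequality, and average over $\mathcal F$ using (3.1). ∎

### 3.2 Inconsistency above the threshold

**Theorem 3.2.** *Let $0<r\le\frac12$. Take $\mu$ to be uniform either on the circle of radius $r$ or on the vertices of an inscribed regular pentagon. The two laws of $\Gamma^{\rm w}$ are at TV distance at most*
$$Cr^4\,\Theta/\Lambda+o(1),$$
*where $C$ is absolute. Consequently, Main Result A holds.*

*Proof.* We may assume $r^4\Theta/\Lambda\le1$. By rotation invariance of the noise, $z_i=\omega_i\zeta_i$, where $\zeta_i$ is independent of $\omega_i$ and has the same law for both measures. Condition on the $\zeta_i$. W.h.p., Proposition 3.1 applies with
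$$\beta=1,\qquad m=5,\qquad a_{ij}=-\tfrac\theta2(|\zeta_i|^2+|\zeta_j|^2),\qquad \alpha=C\big(\theta r^2+d^{-1/2}\log n\big).$$
Splitting the expectation defining $q$ at $b_1=0.9T$ gives
$$q\le CT^{-2}\int e^{-t^2-(T-t)^2}dt+e^{-0.81T^2}\le CT^{-2}e^{-T^2/2}.$$
Hence $B^2n\sqrt q\le C\Theta$ by (2.2), and the first term in Proposition 3.1 is at most $Cr^4\Theta/\Lambda+o(1)$. Also $\alpha^2\le C/\Theta$, so the square of the second term is $O(nk\,\Theta^{-5}\log^5n)=o(1)$.

Suppose that $\Lambda\ge c\Theta$ along a subsequence. For a small fixed $r$, the TV distance is then eventually below $\frac12$ along it.

By stability, ${\rm D}_N(P)$ converges to the diagram of the support of $\mu$. The two limits differ for $N=0$, since only the circle is connected. They differ for $N=1$, since only the circle has a class born at radius zero. A consistent estimator would give a test between the two laws with vanishing error, which is impossible. ∎

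### 3.3 Typical points and normalized data

**Theorem 3.3.** *If $\Lambda/(k\log^2n)\to\infty$, then the joint law of $\Gamma^{\rm w}$ and $(x_1,x_2)$ is at TV distance $o(1)$ from the product of its marginals.*

*Proof.* Put $Y_{ij}=G_{ij}-\frac\theta2\|z_i-z_j\|^2$ and $\tau_{ij}=T_0-1/T-\max(b_i,b_j)$. On the event (2.3), the graph is a fixed function of $b$ and of the $Y_{ij}$ censored at $\tau_{ij}$.

Condition on $b$ and $z$ satisfying their bounds in (2.3), and replace $z_1,z_2$ by zero. This shifts the means of $Y_{1j},Y_{2j}$ by $O(\alpha)$, where $\alpha=\theta+d^{-1/2}\log n$. The relative entropy between the two censored arrays is at most
$$C\alpha^2B^2\sum_j\big(\Psi(\tau_{1j})+\Psi(\tau_{2j})\big).$$
The sum has expectation $O(k\log n)$, and $\alpha^2B^2k\log n\to0$. The modified array and $b$ are jointly independent of $(x_1,x_2)$, so Pinsker's inequality completes the proof. ∎

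**Theorem 3.4.** *If $\Lambda\ge kn^\eta$ for a fixed $\eta>0$, then no estimator of ${\rm D}_0$ or ${\rm D}_1$ based on $\Gamma^{\cos}$ is consistent.*

*Proof.* Assume $\eta\le1$. Compare the circle of radius $\frac12$ with the vertices of its inscribed regular $m$-gon, where $m\ge5$ and $m>1/\eta$. In the representation $z_i=\omega_i\zeta_i$, the norm $\|x_i'\|$ does not involve $\omega_i$. Thus $\tilde z_i$ has a representation of the same form.

Proposition 3.1 applies with $\beta=0$, $a_{ij}=0$, $n\sqrt q=k$ and $\alpha^2\le C/(kn^\eta)$. Its bound tends to zero, and we conclude as in Theorem 3.2. ∎

## 4 Eliminating the curse of dimensionality by means of hubs

In this section $\beta=1$ and $R=\Theta/\Lambda\to\infty$. Since $\Gamma$ is translation invariant, we assume that $\mu$ has mean zero, so that $\|x_i\|\le1$. Its covariance matrix $\Sigma$ has eigenvalues in $[0,\frac14]$.

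We have $\theta=O(T^{-2})$. Also $\nu=(\Lambda/d)^{1/2}\le n^{-3/8}$, so $\max_i\|z_i-x_i\|\le n^{-1/6}$ w.h.p. Put
$$h_j=b_j-\tfrac\theta2\|z_j\|^2,\qquad p_j=\Psi(T-b_j),\qquad \kappa=\big(\log\min(R,\log n)\big)^{1/3}.$$
Note that $\kappa\to\infty$.

### 4.1 The estimator

The effect of $h_j$ on the graph is far larger than the effect of $x_j$. We cancel it by comparing hubs of nearly equal in-degree.

**Ranking.** Split $[n]$ into fixed sets $A,I_1,I_2$ of sizes $n/3+O(1)$. Rank the vertices of $A$ by decreasing
$$\deg(j)=\#\{i\in I_1:j\in{\rm NN}(i)\},$$
breaking ties by index. Put
$$\rho=\theta T^{3/4},\qquad M=\lceil ne^{-T^2/4}\rceil,\qquad M_0=\lceil ne^{-(0.51T)^2}\rceil.$$

**Pairing.** Start with $r=M$. Take two consecutive blocks of $\lceil\rho r\rceil$ vertices, beginning at rank $r$, and match them by a uniformly random bijection. Increase $r$ by $2\lceil\rho r\rceil$, and repeat while $r\le e^TM$.

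This produces a family $\mathcal J$ of disjoint ordered pairs. Give each $J\in\mathcal J$ a weight $w_J$ proportional to the reciprocal of its value of $r$, with $\sum w_J=1$. Since $\sum_J1/r\asymp T$,
$$w_J\asymp\frac1{rT}=\frac{n^{o(1)}}{\Theta}. \tag{4.1}$$

**Landmarks.** Choose a uniformly random set $\mathcal L$ of $\lceil\log n\rceil$ vertices from the block of $\lceil\rho M_0\rceil$ vertices beginning at rank $M_0$.

**Walks.** Let $O$ be a pair of distinct landmarks. Put $\varepsilon_O=0.245\,\theta T$, and $\varepsilon_J=\theta T/4$ for $J\in\mathcal J$. For any pair $J=(j,j')$, define
$$Z_{iJ}=1\{j\in{\rm NN}(i)\}-1\{j'\in{\rm NN}(i)\},\qquad n_{JJ'}=\sum_{i\in I_2}|Z_{iJ}Z_{iJ'}|.$$
With $J_0=J_{\ell+1}=O$ and the convention $0/0=0$, set
$$X_\ell(O)=\sum_{\substack{J_1,\dots,J_\ell\in\mathcal J\\ \text{distinct}}}w_{J_1}\cdots w_{J_\ell}\sum_{\substack{i_0,\dots,i_\ell\in I_2\\ \text{distinct}}}\ \prod_{a=0}^{\ell}\frac{Z_{i_aJ_a}Z_{i_aJ_{a+1}}}{\varepsilon_{J_a}\varepsilon_{J_{a+1}}n_{J_aJ_{a+1}}}.$$

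**Distances.** Long walks average out the noise, but they favor the directions of largest variance. We undo this distortion with a polynomial. Let $L=\lceil\kappa^{-2}\log n\rceil$, $L'=\lceil\kappa^{-1}\log n\rceil$ and
$$g(u)=\sqrt2\,u^L\sum_{a=0}^{L'}\binom{L+a+1/2}{a}(1-u)^a=\sum_{\ell=L}^{L+L'}c_\ell u^\ell.$$
The estimated squared distance between the two landmarks in $O$ is
$$\widehat\Delta_O=\max\Big(0,\ \sum_\ell c_\ell X_{\ell+1}(O)\Big).$$
The output is ${\rm D}_N(\widehat\Delta)$, as defined in Section 2.1.

### 4.2 Neighbor lists containing given hubs

Let $H=\{j\in A:|b_j-T/2|\le T/20\}$. For $I\in\{I_1,I_2\}$ and $Q\subset A$, write $I(Q)=\{i\in I:Q\subset{\rm NN}(i)\}$.

**Lemma 4.1.** *W.h.p., the following hold for both choices of $I$ and all $Q\subset H$ with $|Q|\in\{1,2\}$.*

1. *$|I(Q)|\ge e^{-C\kappa}n\prod_{j\in Q}p_j\ge n^{0.09}$.*
2. *The averages of $x_i$ and $x_ix_i^{\top}$ over $I(Q)$ are $O(1/T)$ and $\Sigma+O(1/T)$, respectively.*
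3. *For each $l\in H\setminus Q$, all but a fraction $O(1/T)$ of the rows $i\in I(Q)$ satisfy $|S_{ij}-T|\le2$ for $j\in Q$, $|S_{il}-b_l|\le2\sqrt T$, and $l\notin{\rm NN}(i)$.*

*Moreover, every $j\in A$ with $|b_j-T/2|\le T/25$ is ranked below all vertices with $b_l>0.55T$, and above all vertices with $b_l<0.45T$.*

*Proof.* The second inequality in (1) follows from $p_j\ge\Psi(0.55T)$ and $T^2\le3\log n$.

Let $V_i^Q$ be the $(k+1-|Q|)$-th largest of the numbers $b_l+G_{il}$ with $l\notin Q\cup\{i\}$. By (2.3), $T_0<V_i^Q\le CT$. Since $k\ge2$, the number $V_i^Q$ is at most the $(k-1)$-th largest of all the $b_l+G_{il}$. By Markov's inequality and (2.1), the latter exceeds $T+\kappa/T$ with probability at most $ke^{-\kappa/2}/(k-1)=o(1)$. Hence, w.h.p., at least half of the rows in $I$ satisfy $V_i^Q\le T+\kappa/T$ for every $Q$.

Since $0\le\frac\theta2\|z_i-z_j\|^2\le\theta$, we have $I^-\subset I(Q)\subset I^+$, where
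$$I^\pm=\Big\{i\in I:\min_{j\in Q}(b_j+G_{ij})>V_i^Q\mp\theta\Big\}.$$
Condition on $b$ and on all entries of $G$ outside $I\times Q$. Membership in $I^\pm$ is then independent across rows, with probabilities $\prod_{j\in Q}\Psi(V_i^Q\mp\theta-b_j)$. By (2.1), the two probabilities have ratio $1+O(1/T)$. The sum over $i$ of the smaller one is at least $e^{-C\kappa}n\prod p_j$.

Chernoff's inequality now gives (1), together with $|I^+|=(1+O(1/T))|I^-|$. The set $I^-$ is independent of the $x_i$, so Hoeffding's inequality gives (2). The failure probabilities are $\exp(-n^c)$, which allows a union bound over $Q$.

Every $j\in{\rm NN}(i)$ satisfies $b_j+G_{ij}>T_0-\theta$. Given $b$, this inequality holds for all $j\in Q$ with probability at most $(\log n)^C\prod p_j$, independently over $i\in I$. The bound gains a factor $e^{-cT}$ if we also require that $|G_{il}|>\sqrt T$, or that $b_j+G_{ij}>T+1$ for some $j\in Q$. By Chernoff's inequality and (1), such rows form a fraction $O(1/T)$ of $I(Q)$. The other rows satisfy (3), because $0.55T+\sqrt T<T_0-\theta$.

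The same estimates give $\deg(j)\le(\log n)^Cn\Psi(T-\max(b_j,0.45T))$ for all $j\in A$. They also give $\deg(j)\ge e^{-C\kappa}n\Psi(T-\min(b_j,0.55T))$ when $b_j\ge0.45T$. The last assertion follows. ∎

The entries of a neighbor list compete for $k$ places, so they are dependent. The next observation removes this dependence exactly.

**Lemma 4.2.** *Let $I\in\{I_1,I_2\}$. Let $\mathcal P$ be a family of disjoint pairs in $A$, chosen without using the entries of $G$ on $I\times A$. Condition on $\mathcal P,x,z,b$, on the entries of $G$ outside $I\times\bigcup\mathcal P$, and on the unordered sets $\{S_{ij},S_{ij'}\}$ for $i\in I$ and $J=(j,j')\in\mathcal P$. Then the $|Z_{iJ}|$ are determined, and the $Z_{iJ}$ are independent with means*
$$|Z_{iJ}|\tanh\Big(\tfrac12|S_{ij}-S_{ij'}|\,\big(h_j-h_{j'}+\theta\langle z_i,z_j-z_{j'}\rangle\big)\Big). \tag{4.2}$$

*Proof.* The conditioning determines the set of scores in each row of $I$. It therefore determines whether exactly one score of the pair $J$ is among the $k$ largest. In that case $Z_{iJ}$ is the sign of $S_{ij}-S_{ij'}$.

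Before we condition on the unordered sets, the sums and differences of the paired scores are independent. The difference has law $\mathcal N(u,2)$, where $u=h_j-h_{j'}+\theta\langle z_i,z_j-z_{j'}\rangle$. Given that its absolute value is $y$, its sign has mean $\tanh(uy/2)$. ∎

### 4.3 Accuracy of the ranking

**Lemma 4.3.** *Let $\delta=C_1\theta T^{-1/2}$, where $C_1$ is a sufficiently large constant. W.h.p., $\deg(j)>\deg(j')$ for all $j,j'\in H$ with $h_j-h_{j'}\ge\delta$.*

*Proof.* Apply Lemma 4.2 to $I=I_1$ and the single pair $J=(j,j')$. We have $\deg(j)-\deg(j')=\sum_{i\in I}Z_{iJ}$. The nonzero terms are indexed by the symmetric difference of $I(\{j\})$ and $I(\{j'\})$. Let $n_J$ be their number.

Replacing $h_j-h_{j'}$ by $\delta$ can only decrease (4.2), and it makes every argument of $\tanh$ of size $O(\theta T)$. By Lemma 4.1(3), all but a fraction $O(1/T)$ of the rows in $I(\{j\})$ lie outside $I(\{j'\})$ and have $|S_{ij}-S_{ij'}|=T-b_{j'}+O(\sqrt T)$. By Lemma 4.1(2), the rows of $I(\{j\})\setminus I(\{j'\})$ therefore contribute at least
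$$\tfrac\theta2\,|I(\{j\})|\,\big(0.45\,C_1\sqrt T-C\sqrt T\big)$$
to the conditional mean, with $C$ independent of $C_1$. The rows of $I(\{j'\})\setminus I(\{j\})$ are treated in the same way.

Thus, on the event of Lemma 4.1, the conditional mean is at least $\theta n_J$. Moreover, by (2.2),
$$\theta^2n_J\ge e^{-C\kappa}n\Psi(0.55T)/\Theta\ge n^{0.1}.$$
Whether these two bounds hold is determined by the conditioning. When they do, Hoeffding's inequality bounds the probability of $\sum_iZ_{iJ}\le0$ by $\exp(-n^{0.1}/2)$. A union bound over the pairs completes the proof. ∎

For a pair $J=(j,j')$, write $v_J=x_j-x_{j'}$.

**Lemma 4.4.** *W.h.p., the following hold.*

1. *The vertices of pairs in $\mathcal J$ have $b_j=T/2+O(1)$, and the landmarks have $b_j=0.51T+O(1)$.*
2. *Every pair in $\mathcal J$ and every pair of landmarks has $|h_j-h_{j'}|=O(\theta T^{-1/4})$.*
3. *$np_j^2\asymp w_J\Theta^2T^{-4}$ for $j\in J\in\mathcal J$.*

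*In addition, $\sum_{J\in\mathcal J}w_Jv_Jv_J^\top\to2\Sigma$ and $d_H(\{x_j\}_{j\in\mathcal L},\operatorname{supp}\mu)\to0$ in probability.*

*Proof.* Cover $[0.48T,0.52T]$ by consecutive cells of length $\delta$, and place $j\in A$ in the cell containing $h_j$, if there is one. Given $x_j,z_j$ with $\|z_j\|\le2$, the density of $h_j$ on these cells is $(1+O(1/T))\pi^{-1/2}e^{-t^2}$. Since $\theta\ge\Theta^{-1/2}$, (2.2) shows that the expected size of each cell is at least
$$cn^{1/2}T^{-1}e^{T^2/8-(0.52T)^2}\ge n^{0.06}.$$
Chernoff's inequality therefore gives the following, w.h.p. and uniformly over the cells:

- the cell at $t$ contains $\asymp n\delta e^{-t^2}$ vertices;
- the number of vertices with $h_j>t$ is $\asymp ne^{-t^2}/T$;
- the average over the cell of any fixed bounded function of $x_j$ is its $\mu$-mean plus $o(1)$.

By Lemma 4.3 and the last assertion of Lemma 4.1, a vertex in these cells is ranked correctly against every vertex whose $h$-value differs by at least $\delta$. Hence the vertex of rank $r\in[M_0,2e^TM]$ satisfies
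$$r\asymp ne^{-h_j^2}/T\asymp ne^{-b_j^2}/T.$$
This proves (1). It also gives
$$rp_j^2\asymp nT^{-3}e^{-T^2/2-2(b_j-T/2)^2},$$
which proves (3) by (2.2) and (4.1).

A cell near rank $r$ contains $\asymp r\theta T^{1/2}$ vertices. A block of $\lceil r\theta T^{3/4}\rceil$ consecutive ranks therefore extends over $\asymp T^{1/4}$ consecutive cells, and it contains all but at most four of them entirely. This proves (2). It also shows that the averages of a fixed bounded function over the blocks converge uniformly to its $\mu$-mean.

Under a random matching of two blocks of size $m$, the average of $x_jx_{j'}^\top$ has mean equal to the product of the block averages, which is $o(1)$. Its entries have variance $O(1/m)$. Hence $\sum w_Jx_jx_{j'}^\top\to0$ in probability, and the first limit follows.

For the second limit, cover $\operatorname{supp}\mu$ by finitely many small balls centered in it. Each ball contains a fraction of the landmark block that is bounded away from zero, so it contains a landmark w.h.p. ∎

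### 4.4 Moments of the walk sums

Fix a pair $O$ of landmarks. The pairing and the landmarks use only the rows in $I_1$ and independent randomization. Thus Lemma 4.2 applies with $I=I_2$ and $\mathcal P=\mathcal J\cup\{O\}$. Denote its conditioning by $\mathcal F_O$. For distinct $J,J'\in\mathcal P$, put
$$m_{iJ}=\frac{\mathbb E[Z_{iJ}\mid\mathcal F_O]}{\varepsilon_J},\qquad K(J,J')=\frac1{n_{JJ'}}\sum_{i\in I_2}m_{iJ}m_{iJ'}.$$
We also set $K(J,J)=\langle v_J,\Sigma v_J\rangle$ and $w_O=n^{0.01}/\Theta$.

**Lemma 4.5.** *W.h.p., for all $O$, all $i\in I_2$ and all distinct $J,J'\in\mathcal J\cup\{O\}$,*
$$|m_{iJ}|\le C,\qquad n_{JJ'}\ge n^{0.08},\qquad(\theta T)^4n_{JJ'}\ge R\sqrt{w_Jw_{J'}}, \tag{4.3}$$
$$K(J,J')=\langle v_J,\Sigma v_{J'}\rangle+O(T^{-1/4}). \tag{4.4}$$

*Proof.* The first bound follows from (4.2), (2.3) and Lemma 4.4(2).

The rows counted by $n_{JJ'}$ lie in the four sets $I_2(\{j,l\})$ with $j\in J$ and $l\in J'$. Apply Lemma 4.1(3) to the two remaining vertices. All but a fraction $O(1/T)$ of the rows in each set are counted by $n_{JJ'}$ and belong to none of the other three sets. Thus $n_{JJ'}\ge\frac12e^{-C\kappa}np_jp_l$, which gives the second bound.

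For a landmark $j$, Lemma 4.4(1) and (2.2) give
$$np_j^2=\Theta e^{0.0099T^2+O(T)}\ge w_O\Theta^2T^{-4}.$$
Together with Lemma 4.4(3), this yields $(\theta T)^4n_{JJ'}\ge e^{-C\kappa}R^2\sqrt{w_Jw_{J'}}$. The third bound follows because $\log R\ge\kappa^3$.

In the non-exceptional rows, $|S_{ij}-S_{ij'}|=2\varepsilon_J/\theta+O(\sqrt T)$. By (4.2) and Lemma 4.4(2),
$$m_{iJ}=\langle x_i,v_J\rangle+O(T^{-1/4})$$
in those rows, and the same holds for $J'$. Now (4.4) follows from Lemma 4.1(2). ∎

Regard $K$ as a self-adjoint operator on $L^2(\mathcal J,w)$, acting by $(K\phi)(J)=\sum_{J'}K(J,J')\phi(J')w_{J'}$. Put $f_O(J)=K(O,J)$. The following proposition is proved in Appendix B.

**Proposition 4.6.** *On the $\mathcal F_O$-measurable event that (4.3) holds for $O$, uniformly in $L\le\ell\le3L'$,*
$$\mathbb E[X_\ell(O)\mid\mathcal F_O]=\langle f_O,K^{\ell-1}f_O\rangle+O(n^{-c}),\qquad \mathbb V[X_\ell(O)\mid\mathcal F_O]\le n^{-c}.$$

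### 4.5 Consistency below the threshold

**Theorem 4.7.** *If $\Lambda/\Theta\to0$, then $\max_O|\widehat\Delta_O-\|v_O\|^2|\to0$ in probability. For both filtrations,*
$$\sup_{N\ge0}d_B\big({\rm D}_N(\widehat\Delta),{\rm D}_N(P)\big)\to0$$
*in probability. An array with the same properties can be computed by a randomized algorithm in time polynomial in $n$.*

*Proof.* We need three properties of $g$.

- Its coefficients satisfy $\sum|c_\ell|\le C^{L'}=n^{o(1)}$.
- If $|u|=O(T^{-1/4})$, then $|g(u)|\le C^{L'}|u|^L\le(C^{2\kappa}|u|)^L\le1$.
- We have $g(u)\to\sqrt2\,u^{-3/2}$ uniformly on compact subsets of $(0,1)$.

For the last property, note that $u^{3/2}g(u)/\sqrt2$ is the probability that a negative binomial variable of mean $(L+\frac32)(1-u)/u$ is at most $L'$. This mean is $o(L')$, so Markov's inequality applies.

By the first property, Proposition 4.6 and Chebyshev's inequality,
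$$\sum_\ell c_\ell X_{\ell+1}(O)=\langle f_O,g(K)f_O\rangle+o_{\mathbb P}(1), \tag{4.5}$$
uniformly over the $O(\log^2n)$ pairs of landmarks.

Restrict $\Sigma$ to the linear span of $\operatorname{supp}\mu$, on which it is invertible. Define a map $\mathsf V$ from this span to $L^2(\mathcal J,w)$ by $(\mathsf Vx)(J)=\langle v_J,x\rangle$. By (4.4),
$$K=\mathsf V\Sigma\mathsf V^*+O(T^{-1/4}),\qquad f_O=\mathsf V\Sigma v_O+O(T^{-1/4})$$
in norm. By Lemma 4.4, $\mathsf V^*\mathsf V\to2\Sigma$. The polar decomposition of $\mathsf V$ thus provides an isometry $\mathsf W$ such that
$$K=\mathsf W(2\Sigma^2)\mathsf W^*+o_{\mathbb P}(1),\qquad f_O=\sqrt2\,\mathsf W\Sigma^{3/2}v_O+o_{\mathbb P}(1).$$

By Weyl's inequality, applied to $K$ and $\mathsf V\Sigma\mathsf V^*$, every eigenvalue of $K$ is either $O(T^{-1/4})$ or within $o_{\mathbb P}(1)$ of an eigenvalue of $2\Sigma^2$. Therefore $\|g(K)\|\le C$ w.h.p.

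Let $y$ run over an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_y$. Since $\|(K-2\lambda_y^2)\mathsf Wy\|\to0$, the spectral theorem gives
$$g(K)\mathsf Wy=\sqrt2\,(2\lambda_y^2)^{-3/2}\,\mathsf Wy+o_{\mathbb P}(1).$$
Consequently, uniformly in $O$,
$$\langle f_O,g(K)f_O\rangle=\sum_y2\lambda_y^3\cdot\sqrt2\,(2\lambda_y^2)^{-3/2}\langle v_O,y\rangle^2+o_{\mathbb P}(1)=\|v_O\|^2+o_{\mathbb P}(1).$$
With (4.5), this proves the first assertion. The second follows from Lemmas 2.1 and 4.4.

It remains to evaluate $X_\ell(O)$ efficiently. Color the elements of $\mathcal J\cup I_2$ independently and uniformly with $2\ell+1$ colors. Keep the terms of $X_\ell(O)$ whose indices have distinct colors, and divide by the probability of this event, which is at least $e^{-2\ell-1}$. The result is unbiased for $X_\ell(O)$. Dynamic programming over the current endpoint and the set of used colors computes it in time $4^\ell n^{O(1)}$.

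By the last paragraph of Appendix B, its conditional second moment is $n^{o(1)}$. The average over $n$ independent colorings therefore approximates $X_\ell(O)$ with mean square error $n^{-1+o(1)}$. This leaves (4.5) unchanged. ∎

## 5 Discussion

Under (1.1), the nearest neighbor graph eliminates the curse of dimensionality on persistence diagrams exactly when $\nu^2d=o(\Theta)$. Neither the edge lengths nor unlimited computation improves this threshold. Table 1 collects the results.

**Table 1.** What the graphs retain.

| Input | Target | Result |
|---|---|---|
| $\Gamma$ or $\Gamma^{\rm w}$ | persistence diagrams | recoverable if and only if $\nu^2d=o(n^{1/4}k^{3/4}\log^{7/8}n)$ |
| $\Gamma^{\rm w}$ | distance between typical points | lost if $\nu^2d\gg k\log^2n$ |
| $\Gamma^{\cos}$ | persistence diagrams | not recoverable if $\nu^2d\ge kn^\eta$ |

Several questions remain.

1. The condition on $d$ in (1.1) comes from the Gaussian representation. We do not know whether the threshold is the same when $d<n$.
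2. The estimator uses the directions of the edges. The impossibility results also cover symmetrized graphs, but the positive result does not.
3. Theorem 3.3 shows that spectral distances between typical points cease to reflect the true distances. It does not determine the persistence diagrams of those distances.
4. The exponents come from the ratio $1:2$ between the variances of $b_j$ and $G_{ij}$. For non-Gaussian noise this ratio depends on the fourth moment, and we expect the exponents to depend on it too.
5. The estimator is designed for the asymptotic threshold, and its proved error terms decay slowly. We have not studied its performance at practical sample sizes.

## Appendix A Censored Gram matrices

*Proof of Lemma 2.2.* W.h.p., no entry of either array exceeds $B$. We may therefore replace every value outside $(\tau_{ij},B]$ by a symbol $*$. Put $p_{ij}=\Psi(\tau_{ij})$.

**Marginals.** On $[-3B,3B]$, the density of $U_{ij}$ is the standard normal density times $1+O(B^4/d')$. On $(\tau_{ij},B]$, the density of $c_{ij}U_{ij}$ is thus the standard normal density times $1+O(B^3/\sqrt{d'})$. The marginals of the two arrays have $\chi^2$-divergence $O(p_{ij}B^6/d')$. The products of the marginals therefore have relative entropy $O(nk\log^4n/d')=o(1)$.

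**Dependence.** It remains to compare the spherical array with the product of its own marginals. Divide each interval $c_{ij}^{-1}(\tau_{ij},B]\subset[0,2B]$ into finitely many subintervals, and regard its complement as one more cell. It suffices to bound the relative entropy of the array of cell labels uniformly over such partitions.

Use the chain rule over the rows $i$. By convexity, conditioning on $u_1,\dots,u_{i-1}$ instead of the earlier rows can only increase each term. Bounding KL by $\chi^2$ and expanding the square gives
$${\rm KL}\le\sum_i\Big(\mathbb E\prod_{j<i}F_{ij}(t)-1\Big),\qquad F_{ij}(t)=\sum_{\text{cells }E}\frac{\mathbb P(Y\in E,\,Y'\in E\mid t)}{\mathbb P(Y\in E)}.$$
Here $t=\langle v,v'\rangle$ and $(Y,Y')=\sqrt{d'}(\langle v,u\rangle,\langle v',u\rangle)$, for independent uniform unit vectors $v,v',u$. The variables $Y,Y'$ are unconditionally independent, so $\mathbb EF_{ij}(t)=1$. Given $t$, their density is
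$$\frac{d'-2}{2\pi d'\sqrt{1-t^2}}\Big(1-\frac{y^2+y'^2-2tyy'}{d'(1-t^2)}\Big)_+^{(d'-4)/2}. \tag{A.1}$$

The marginal density is at least $n^{-C}$ on $[0,2B]$. Hence $F_{ij}(t)\le n^C(1-t^2)^{-1/2}$ for every $t$. The density of $t$ is at most $\sqrt{d'}(1-t^2)^{(d'-3)/2}$. The region $|t|>B^{-2}$ therefore contributes at most
$$2\sqrt{d'}\,n^{Cn}\exp\Big(-\frac{d'-3-n}{2B^4}\Big)\le n^{-4}$$
to each expectation, and its probability obeys the same bound.

Now let $|t|\le B^{-2}$, and put $\vartheta=B^2|t|+B^4/d'$. On $[0,2B]^2$, the density (A.1) is the product of its marginals times $1+O(\vartheta)$. An interval cell $E$ thus contributes $(1+O(\vartheta))\mathbb P(Y\in E)$ to $F_{ij}$. The remaining cell has probability at least $\frac12$. By inclusion–exclusion, it contributes its probability plus $O(\vartheta p_{ij}^2)$. Consequently, $V=\sum_{j<i}(F_{ij}-1)$ satisfies
$$|V|\le C\vartheta k\log n.$$

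We use $\prod_jF_{ij}\le e^V\le1+V+V^2e^{|V|}$. Since $\mathbb EV=0$ and $V\ge-n$, we have $\mathbb E[V;|t|\le B^{-2}]\le n^{-3}$. Since $\sqrt{d'}\,t$ is sub-Gaussian and $B^2k\log n=o(\sqrt{d'})$,
$$\mathbb E\big[V^2e^{|V|};|t|\le B^{-2}\big]\le Ck^2\log^4n/d'.$$
Summing over $i$ gives ${\rm KL}\le Cnk^2\log^4n/d'+o(1)=o(1)$. Pinsker's inequality completes the proof. ∎

## Appendix B Moments of self-avoiding walks

*Proof of Proposition 4.6.* All expectations are conditional on $\mathcal F_O$. Since $\ell=o(\log n)$, we have $C^\ell=n^{o(1)}$. Put $\varepsilon=\theta T$, and write
$$Z_{iJ}/\varepsilon_J=m_{iJ}+\xi_{iJ}.$$
By Lemma 4.2, the $\xi_{iJ}$ are independent and centered, with $\mathbb E\xi_{iJ}^2\le C\varepsilon^{-2}$. Both summands vanish when $Z_{iJ}=0$.

A term of $X_\ell(O)$ is a walk
$$O,\ i_0,\ J_1,\ i_1,\ \dots,\ J_\ell,\ i_\ell,\ O$$
with $2\ell+2$ distinct links between rows and pairs. Expand $X_\ell(O)=\sum_UX_U$, where $U$ is the set of link positions at which $\xi$ is chosen.

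**The mean.** The mean is $X_\emptyset$. For fixed pairs, the inner sum averages each $i_a$ over a set of $n_{J_aJ_{a+1}}\ge n^{0.08}$ rows. Allowing repeated rows therefore changes $X_\emptyset$ by at most $C^\ell\ell^2n^{-0.08}$. The inner sum then becomes $\prod_aK(J_a,J_{a+1})$. Allowing repeated pairs changes the result by at most $C^\ell\ell^2\max_{\mathcal J}w_J$, and turns it into $\langle f_O,K^{\ell-1}f_O\rangle$.

**The variance.** Fix $U\ne\emptyset$. Suppose that it consists of $u$ maximal runs of consecutive positions in $\{1,\dots,2\ell+2\}$. Call a row position or an interior pair position *marked* if it is adjacent to a link of $U$.

The weights of the unmarked pairs sum to at most one. By Minkowski's inequality, it suffices to bound the $L^2$ norm with these pairs fixed and their weights removed. Next, sum over the unmarked rows. What remains is a linear combination of monomials in $\xi$, indexed by the labelings of the marked positions. Each coefficient has absolute value at most
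$$C^\ell\prod_{\text{marked pairs}}w_J\prod_{\text{marked rows }a}n_{J_aJ_{a+1}}^{-1}.$$

Distinct monomials are orthogonal. A monomial determines its runs up to order and reversal, so it arises from at most $(2u)^u$ labelings. Summing the squared coefficients over the marked rows, we bound the squared norm by
$$C^\ell(2u)^u\sum_{\text{marked pairs}}\ \prod w_J^2\prod_{\text{marked rows }a}\frac{\varepsilon^{-2t_a}}{n_{J_aJ_{a+1}}}, \tag{B.1}$$
where $t_a\in\{1,2\}$ is the number of links of $U$ at row $a$.

By (4.3), a row between $J$ and $J'$ with $t_a=2$ contributes at most $R^{-1}(w_Jw_{J'})^{-1/2}$. If $t_a=1$ and its link in $U$ goes to $J$, then it contributes at most
$$\frac{\varepsilon^2}{R}(w_Jw_{J'})^{-1/2}=\frac{T^2}{\Theta}(w_Jw_{J'})^{-1/2}\le\gamma\,w_J^{-1/2}.$$
By (4.1), we can take $\gamma=\Theta^{-1/2}n^{o(1)}$ here, and we can also ensure that $\max_{\mathcal J}w_J^{1/2}\le\gamma$.

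Thus every link of $U$ attaches a factor $w_J^{-1/2}$ to its pair. Summing over a marked pair with two such links gives $\sum w_J=1$. Summing over a marked pair with one link gives $\sum w_J^{3/2}\le\gamma$. It follows that each end of a run contributes at most $\gamma$, unless that end is at $O$. An end at $O$ contributes $w_O^{-1/2}=\Theta^{1/2}n^{-0.005}$.

If $U$ is not the set of all links, then every run has an end away from $O$, and so contributes at most $n^{-0.004}$. In this case (B.1) is at most
$$C^\ell(2un^{-0.004})^u\le n^{-0.003}.$$
If $U$ is the set of all links, then (B.1) is at most
$$C^\ell R^{-\ell-1}/w_O\le n^{2-\kappa},$$
because $L\log R\ge\kappa\log n$. There are $4^{\ell+1}=n^{o(1)}$ sets $U$, so Minkowski's inequality proves the variance bound. ∎

The variance argument uses only upper bounds on the absolute values of the coefficients. It therefore remains valid if each walk is multiplied by an arbitrary fixed number in $[0,C^\ell]$, and in that case $|X_\emptyset|\le C^\ell$. This gives the second moment bound used for color coding in Theorem 4.7.

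## References

[1] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM* 42 (1995).

[2] M. Brennan, G. Bresler, D. Nagaraj. Phase transitions for detecting latent geometry in random graphs. *Probab. Theory Related Fields* 178 (2020).

[3] S. Bubeck, S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.* (2018).

[4] H. Du, C. Mao, N. Sun, Y. Wu, J. Xu. Resolution of the detection threshold conjecture for random geometric graphs in the $d>n$ regime. arXiv:2607.02013.

[5] F. Chazal, V. de Silva, S. Oudot. Persistence stability for geometric complexes. *Geom. Dedicata* 173 (2014).

[6] D. Cohen-Steiner, H. Edelsbrunner, J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.* 37 (2007).

[7] S. Damrich, P. Berens, D. Kobak. Persistent homology for high-dimensional data based on spectral methods. *NeurIPS* (2024). arXiv:2311.03087.

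[8] L. Florescu, W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT* (2016).

[9] L. Gulikers, M. Lelarge, L. Massoulié. An impossibility result for reconstruction in the degree-corrected stochastic block model. *Ann. Appl. Probab.* 28 (2018).

[10] Y. Hiraoka, Y. Imoto, S. Kanazawa, E. Liu. Curse of dimensionality on persistence diagrams. arXiv:2404.18194.

[11] S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS* (2017).

[12] H. Huang, P. Jiradilok, E. Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432.

[13] S. Liu, S. Mohanty, T. Schramm, E. Yang. Testing thresholds for high-dimensional sparse random geometric graphs. *STOC* (2022). arXiv:2111.11316.

[14] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC* (2014).

[15] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162 (2015).

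[16] C. Newman, Y. Rinott. Nearest neighbors and Voronoi volumes in high-dimensional point processes with various distance functions. *Adv. Appl. Probab.* 17 (1985).

[17] D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17 (2007).

[18] M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* 11 (2010).

[19] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22 (2009).

[20] H. Sansford, N. Whiteley, P. Rubin-Delanchy. How high is 'high'? Rethinking the roles of dimensionality in topological data analysis and manifold learning. arXiv:2505.16879.

[21] D. Schnitzer, A. Flexer, M. Schedl, G. Widmer. Local and global scaling reduce hubs in space. *J. Mach. Learn. Res.* 13 (2012).

[22] N. Tomašev, M. Radovanović, D. Mladenić, M. Ivanović. The role of hubness in clustering high-dimensional data. *IEEE Trans. Knowl. Data Eng.* 26 (2014).
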